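# A Short Proof of the Asymptotic Characterization of Compact Solution Sets in Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hadjisavvas, Lara and Martínez-Legaz proved that a proper, lower semicontinuous and quasiconvex function on $\mathbb{R}^n$ has a nonempty compact set of minimizers iff its qx-asymptotic function is minimized only at the origin. We derive their theorem directly from the definitions, using the Weierstrass theorem and the intermediate value theorem. No calculus of asymptotic cones and no analytic formula for the asymptotic function is needed. The same proof applies to every proper, lower semicontinuous function on $\mathbb{R}^n$ whose sublevel sets are connected.

**Keywords** Asymptotic functions · Quasiconvexity · Connected sublevel sets · Existence of minimizers

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

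For a proper, lower semicontinuous and convex function on $\mathbb{R}^n$, the classical asymptotic function determines whether the set of minimizers is nonempty and compact (see [1]). It no longer does so for quasiconvex functions, and several substitutes have been proposed (see [2–4]).

The qx-asymptotic function of Hadjisavvas, Lara and Martínez-Legaz [3] is built from the asymptotic cones of the sublevel sets. Their main result, [3, Theorem 4.1], says that for a proper, lower semicontinuous and quasiconvex function, the set of minimizers is nonempty and compact exactly when the origin is the only minimizer of the qx-asymptotic function.

The proof in [3] is brief, but it draws on an analytic formula for this function, on the rule for the asymptotic cone of an intersection, and on the description of the asymptotic cone of a convex set by half-lines. Fakhar, Hajisharifi and Soltani [5] later obtained a version of the sufficiency part in normed spaces, without quasiconvexity. Their necessity result [5, Proposition 6], stated for equilibrium problems, still uses convex sublevel sets and the intersection rule.

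In this note, we dispense with all three tools. We ask only whether some sublevel set above the infimum is bounded. If so, all the conditions of the theorem hold at once. If not, all of them fail. The key point is that we need not construct a half-line of minimizers: it suffices to find one minimizer on each large sphere, and connectedness provides it.

Section 2 fixes the definitions. Section 3 contains the proof and compares it with earlier arguments.

## 2 Preliminaries and Basic Definitions

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper, that is, not identically $+\infty$. We write
$$
m:=\inf_{\mathbb{R}^n} f\in[-\infty,+\infty[,\qquad S_\lambda(f):=\{x\in\mathbb{R}^n:\ f(x)\le\lambda\}\quad(\lambda\in\mathbb{R}).
$$
The function $f$ is lower semicontinuous (lsc) iff all the sets $S_\lambda(f)$ are closed, and quasiconvex iff they are all convex. The empty set counts as convex and connected.

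The asymptotic cone of $K\subseteq\mathbb{R}^n$ is
$$
K^\infty:=\Big\{u\in\mathbb{R}^n:\ \frac{x_k}{t_k}\to u\ \text{ for some } x_k\in K \text{ and } t_k\to+\infty\Big\}.
$$

**Definition 2.1** ([3, Definition 3.1]) The qx-asymptotic function of $f$ is
$$
f^{qx}(u):=\inf\{\lambda\in\mathbb{R}:\ u\in(S_\lambda(f))^\infty\},
$$
where $\inf\emptyset:=+\infty$.

As in [5], we use this definition whether or not $f$ is quasiconvex. We shall need three facts from elementary analysis:

- A bounded sequence in $\mathbb{R}^n$ has a convergent subsequence.
- The minimizers of a lsc function over a nonempty compact set form a nonempty compact set (Weierstrass theorem).
- The image of a connected set under the norm is an interval (intermediate value theorem).

## 3 Nonemptiness and Compactness of the Solution Set

### 3.1 The Characterization

Convex sets are connected, so the equivalence of (a), (b) and (c) below contains [3, Theorem 4.1] in full. The case $m=-\infty$ is allowed.

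**Theorem 3.1** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper and lsc. Assume that $f$ is quasiconvex or, more generally, that its sublevel sets are connected. Then the following are equivalent.*

*(a) $\operatorname{argmin}_{\mathbb{R}^n} f$ is nonempty and compact.*

*(b) $\operatorname{argmin}_{\mathbb{R}^n} f^{qx}$ is nonempty and compact.*

*(c) $f^{qx}(u)>f^{qx}(0)$ for all $u\neq0$.*

*(d) $S_\lambda(f)$ is bounded for some $\lambda>m$.*

*Proof* For $\lambda<m$ the set $S_\lambda(f)$ is empty. For $\lambda>m$ it contains a point $x$, and $x/k\to0$. Hence $f^{qx}\ge m=f^{qx}(0)$.

*Suppose that (d) holds.* The minimizers of $f$ are its minimizers over the nonempty compact set $S_\lambda(f)$, so the Weierstrass theorem gives (a). For $\mu\le\lambda$ the set $S_\mu(f)$ is bounded, so $(S_\mu(f))^\infty\subseteq\{0\}$. Thus $f^{qx}(u)\ge\lambda>m$ for all $u\ne0$, which gives (b) and (c).

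*Suppose that (d) fails.* Then there are points $x_k$ with $f(x_k)\to m$ and $\|x_k\|\to+\infty$. Passing to a subsequence, we may assume that $x_k/\|x_k\|\to u\ne0$. Every $S_\lambda(f)$ with $\lambda>m$ contains $x_k$ for large $k$. Taking $t_k:=\|x_k\|/s$, we get $f^{qx}(su)=m$ for all $s>0$. So (b) and (c) fail.

To see that (a) fails too, we may assume that $f$ has a minimizer $\bar x$. Let $r>\|\bar x\|$. Every $S_\lambda(f)$ with $\lambda>m$ is connected, is unbounded and contains $\bar x$, so it meets the sphere $\{x:\|x\|=r\}$. Hence the infimum of $f$ over this sphere is $m$, and it is attained by the Weierstrass theorem. Since $r$ can be arbitrarily large, $\operatorname{argmin}_{\mathbb{R}^n} f$ is unbounded. $\square$

**Remark 3.1** Connectedness enters only in the last paragraph. Thus (b) $\Leftrightarrow$ (c) $\Leftrightarrow$ (d) $\Rightarrow$ (a) for every proper lsc function on $\mathbb{R}^n$. The remaining implication can fail without connectedness: for $f(x)=x^2/(1+x^4)$ on $\mathbb{R}$, we have $\operatorname{argmin}_{\mathbb{R}} f=\{0\}$ and $f^{qx}\equiv0$.

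### 3.2 Comparison with Earlier Proofs

Let $f$ be proper, lsc and quasiconvex. The proof in [3] relies on the following three statements, where $K$ is closed and convex, $x_0\in K$, and $S_\lambda(f)\neq\emptyset$:
$$
K^\infty=\{u:\ x_0+tu\in K\ \text{ for all } t\ge0\}, \tag{1}
$$
$$
S_\lambda(f^{qx})=\bigcap_{\mu>\lambda}(S_\mu(f))^\infty=(S_\lambda(f))^\infty, \tag{2}
$$
$$
f^{qx}(u)=\inf_{x\in\mathbb{R}^n}\sup_{t\ge0}f(x+tu). \tag{3}
$$
There, (1) is quoted from [1], (2) comes from the intersection rule for closed convex sets, and (3) is proved from (1). Formula (3) is used to compute $f^{qx}(0)$. For (a) $\Rightarrow$ (c), relation (2) carries a nonzero minimizer of $f^{qx}$ into the asymptotic cone of the solution set, and (1) then produces a half-line of solutions.

None of these steps occurs in the proof of Theorem 3.1. Nor are they implicit in it, since (1)–(3) can all fail under its hypotheses.

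**Example 3.1** On $\mathbb{R}^2$, consider the continuous function
$$
f(x_1,x_2):=\frac{|x_2-x_1^2|}{1+x_1^4}.
$$
Here $m=0$, and $S_0(f)$ is the parabola $P:=\{(a,a^2):a\in\mathbb{R}\}$. Each nonempty sublevel set is a union of vertical segments centered at the points of $P$. It is therefore connected, and Theorem 3.1 applies.

We have $P^\infty=\{0\}\times[0,+\infty[$, but $P$ contains no half-line, so (1) fails for $K=P$. Now take $u=(1,0)$. Since $f(tu)\to0$ as $t\to+\infty$, we get $f^{qx}(u)=0$. As $u\notin P^\infty$, relation (2) fails for $\lambda=0$.

Formula (3) fails for a truncation of the distance to $P$ along vertical lines, namely $g(x_1,x_2):=\min\{|x_2-x_1^2|,1\}$. Its sublevel sets are connected for the same reason, or equal to $\mathbb{R}^2$. For $v=(0,1)\in P^\infty$ we have $g^{qx}(v)=0$, while $\sup_{t\ge0}g(x+tv)=1$ for every $x$.

**Remark 3.2** The individual devices in our proof are known. Normalizing an unbounded minimizing sequence is standard, and it is how (c) $\Rightarrow$ (a) is proved in [3]. The identity $f^{qx}(0)=m$ appears without convexity assumptions in [5, Proposition 3(i)]. The use of connectedness to keep sets from reaching infinity is classical in the theory of set convergence; see the result on limits of connected sets in Rockafellar and Wets [6, Corollary 4.12], from which (a) $\Rightarrow$ (d) can also be deduced. Our contribution is to organize the whole theorem around (d) and to use the sphere argument in place of (1) and (2).

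## 4 Conclusions

The characterization in [3, Theorem 4.1] reduces to whether one sublevel set above the infimum is bounded. This yields a proof that needs no preliminary theory of asymptotic cones or functions. It also shows that, for proper lsc functions on $\mathbb{R}^n$, the only consequence of quasiconvexity that the characterization requires is the connectedness of the sublevel sets.
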